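# Rank Collapse of Empirical Neural Tangent Kernel in Classification Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that overtraining with the cross-entropy loss can make the empirical Neural Tangent Kernel (NTK) of an arbitrarily wide network exactly singular. Yu, Tian and Chen (2025) proved that this kernel drifts away from its infinite-width limit. Their argument passes through a uniform positive lower bound on its smallest eigenvalue, and we ask what actually happens to that eigenvalue. We consider ReLU networks with one hidden layer and scalar inputs, and call a maximal block of consecutive samples with equal labels a run. For almost all inputs in $(-1,1)$, all labels, all widths, and every gradient flow trajectory whose loss falls below $\ln 2$, the kernel matrix eventually has rank at most 10 on every run, with at most three exceptions. Its largest eigenvalues grow like $\log t$, while all but $O(\sqrt n)$ of its $n$ eigenvalues can be zero from a finite time onward. The proof follows every neuron, including those that vanish in the normalized limit of the parameters. For affinely independent inputs in any dimension, we show that all eigenvalues diverge instead.

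## 1 Introduction

Gradient methods train large neural networks reliably, although the objective is not convex. The NTK of Jacot et al. (2018) offers an explanation. The training outputs evolve through the Gram matrix of their parameter gradients. For a wide network this matrix starts out positive definite, and under the squared loss its smallest eigenvalue stays away from zero, which forces the loss to vanish (Du et al., 2019).

Classification is different. Yu et al. (2025) showed that under the cross-entropy loss the empirical NTK cannot stay close to the NTK for all time, at any finite width. Their Theorem 1 states that the outputs diverge provided that

$$\inf_{t\ge 0}\lambda_{\min}\big(K_t(X,X)\big)>0. \tag{1.1}$$

They need (1.1) only inside a proof by contradiction, and they note that it has not been established. Their experiments show kernel entries that keep growing, which might suggest that (1.1) holds with room to spare.

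This paper asks whether the whole spectrum diverges or only its top. We find that even the weakest consequence of (1.1), invertibility of the kernel matrix, can be lost in finite time and never regained. Increasing the width does not prevent this.

### 1.1 Related Work

Lower bounds on the smallest eigenvalue at initialization are well developed (Du et al., 2019; Nguyen et al., 2021). Plenk et al. (2026) extend lazy training to cross-entropy when the target probabilities have full support, which excludes hard labels. Holzmüller and Steinwart (2022) encounter a singular kernel, but their biases start at zero, so it is singular from the outset.

For homogeneous networks, the normalized parameters converge to the direction of a KKT point of margin maximization (Lyu and Li, 2020; Ji and Telgarsky, 2020). The closest work to ours is Safran et al. (2022). They prove that for scalar inputs the limit function has a number of linear pieces at most proportional to the number of runs. Drabik et al. (2026) determine the optimal functions exactly. These results do not bound the rank of the kernel. A neuron that is negligible in the limit still contributes to the rank, however small it is relative to the others.

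The rank of the kernel is the batch functional dimension of Grigsby et al. (2025). Bona-Pellissier et al. (2024) relate it to the linear pieces seen by the sample, and observe experimentally that training lowers it. Alignment of neurons has been analysed for small initialization (Maennel et al., 2018) and for noisy mean-field training with weight decay (Shevchenko et al., 2022; Liang et al., 2026). We borrow from Maennel et al. (2018) and Williams et al. (2019) the view of a neuron as an angle moving in a potential set by the residuals. We use no noise, regularization or condition on the initial scale.

### 1.2 Main Content and Contributions

We first prove that on all but three runs, the kinks of all neurons leave the interior of the run, apart from shrinking neighbourhoods of two points. We then deduce a bound on the exact rank of the kernel at all late times, independent of the width. To our knowledge, this is the first proof that training destroys the positive definiteness of the empirical NTK of arbitrarily wide networks at standard initialization.

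Section 2 fixes the setting and Section 3 describes the kernel early in training. Section 4 states the results, Section 5 outlines the proof, and Section 6 gives examples. Section 7 discusses limitations. Full proofs are in the appendix.

## 2 Preliminaries

### 2.1 Basic Settings and Notations

The sample consists of distinct inputs $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i\in\{\pm1\}$. We write $\tilde x=(x,1)$ and $[n]=\{1,\dots,n\}$.

When $d=1$, we order the inputs so that $x_1<\dots<x_n$. A **run** is a maximal set of consecutive samples with equal labels. Its **span** is the open interval between its first and last inputs. Runs other than the first and last are **interior**. Let $r$ be the number of runs and $N$ the size of the largest one.

Let $\kappa_i$ be the jump in slope at $x_i$ of the piecewise linear interpolant of the labels, extended by constants outside $[x_1,x_n]$.

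**Assumption 1.** We have $d=1$, and

- (a) $x_1x_n>-1$;
- (b) $y_1+\sum_{i\in E}\kappa_i(x_k-x_i)\neq0$ for all $E\subseteq[n]$ and $k\in[n]$.

Part (a) holds for inputs in $(-1,1)$ or in $[0,\infty)$. For every labelling, part (b) holds for Lebesgue-almost all inputs and for all equally spaced inputs (Lemma 1).

### 2.2 Neural Network

**Architecture.** We use the fully connected network of Yu et al. (2025) with one hidden layer:

$$f(x;\theta)=\sqrt{2/m}\,\sum_{j=1}^m a_j\,\sigma(v_j\cdot\tilde x),\qquad v_j=(w_j,b_j),\quad \sigma(h)=\max(h,0).$$

Standard initialization makes all parameters independent $\mathcal N(0,1)$ variables. If $d=1$ and $w_j\ne0$, the **kink** of neuron $j$ is $-b_j/w_j$.

**Loss Function.** Put $h_{ij}=v_j\cdot\tilde x_i$, $q_i=y_if(x_i;\theta)$ and $u_i=1/(1+e^{q_i})$. The loss is $\mathcal L=\sum_i\ln(1+e^{-q_i})$. A **trajectory** is any locally absolutely continuous solution of $\dot\theta\in-\partial\mathcal L(\theta)$ on $[0,\infty)$, where $\partial$ is the Clarke subdifferential. For almost every $t$,

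$$\dot a_j=\sqrt{2/m}\sum_iu_iy_i\sigma(h_{ij}),\qquad \dot v_j=\sqrt{2/m}\;a_j\sum_iu_iy_i\tau_{ij}\tilde x_i, \tag{2.1}$$

for some $\tau_{ij}\in\partial\sigma(h_{ij})$. We call such an array $\tau$ **admissible** at $\theta$. Trajectories need not be unique, and our results cover all of them.

A trajectory is **fitting** if $\mathcal L(\theta_{t_0})<\ln2$ for some $t_0$. We rely on one external result.

**Fact 1** (Lyu and Li, 2020; Ji and Telgarsky, 2020, Theorem 3.1). *On a fitting trajectory, $\|\theta_t\|^2=\Theta(\log t)$. The curve $\theta_t/\|\theta_t\|$, $t\ge t_0$, has finite length, and its limit $\bar\theta$ satisfies $\min_iq_i(\bar\theta)>0$.*

## 3 Neural Tangent Kernel

The empirical NTK is $K_t(x,x')=\langle\nabla_\theta f(x;\theta_t),\nabla_\theta f(x';\theta_t)\rangle$, computed with $\sigma'(0)=0$:

$$K_t(x,x')=\frac2m\sum_j\Big[\sigma(v_j\cdot\tilde x)\sigma(v_j\cdot\tilde x')+a_j^2\,\sigma'(v_j\cdot\tilde x)\sigma'(v_j\cdot\tilde x')\,\tilde x\cdot\tilde x'\Big]. \tag{3.1}$$

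We abbreviate the matrix $(K_t(x_i,x_k))_{i,k}$ to $K_t$. Its infinite-width limit at initialization is $K_{\rm NT}$, and $\lambda_0=\lambda_{\min}(K_{\rm NT})>0$. The early phase of training is standard, and Appendix B proves the version we need.

**Proposition 1.** *Fix the sample. There is $c_0>0$ such that, for each fixed $T$, the following holds under standard initialization with probability tending to one as $m\to\infty$. Every trajectory is fitting, and $\lambda_{\min}(K_t)\ge c_0$ on an interval $[0,t_0]$ with $t_0\ge T$ and $\mathcal L(\theta_{t_0})<\ln2$.*

## 4 Main Results

### 4.1 Concentration of the Kinks

**Theorem 1.** *Under Assumption 1, consider a fitting trajectory of any width and from any initialization. Every interior run, with at most one exception, admits a set $Z$ of at most two points with the following property. For each compact subset $J$ of its span that avoids $Z$, there is a finite time after which no neuron has its kink in $J$.*

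The exceptional run and the sets $Z$ may depend on the trajectory. At standard initialization, every interval contains a positive fraction of the kinks of a wide network. Theorem 1 says that not one of them remains in $J$.

### 4.2 Collapse of the Empirical NTK

**Theorem 2.** *In the setting of Theorem 1, the following hold.*

1. *There is $T<\infty$ such that, for all $t\ge T$, the principal submatrix of $K_t$ on each non-exceptional interior run has rank at most 10. In particular,*
$$\operatorname{rank}K_t\le10r+3N\qquad(t\ge T).$$
2. *The largest $\lfloor(r-1)/2\rfloor$ eigenvalues of $K_t$ are $\Theta(\log t)$.*

By the second part, linear dependence on $r$ in the first is unavoidable.

**Corollary 1 (Loss of positive definiteness).** *Suppose Assumption 1 holds and two interior runs have at least 11 samples each. Under standard initialization, with probability tending to one as $m\to\infty$, every trajectory satisfies $\lambda_{\min}(K_0)\ge c_0$ and, for all sufficiently large $t$,*

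$$\lambda_{\min}(K_t)=0,\qquad \inf_{c\in\mathbb R}\max_{i,k}\big|cK_t(x_i,x_k)-K_{\rm NT}(x_i,x_k)\big|\ge\lambda_0/3 .$$

Thus (1.1) fails on such samples. This does not affect the main theorem of Yu et al. (2025). That theorem leaves open the possibility that the kernel changes only by a scalar factor, which would merely reparametrize time. Corollary 1 rules this out.

### 4.3 General Input Dimension

**Proposition 2.** *Consider a fitting trajectory in any dimension $d$.*

1. *If the inputs are affinely independent, every eigenvalue of $K_t$ is $\Theta(\log t)$. Under standard initialization, (1.1) holds with probability tending to one.*
2. *Suppose all labels are equal, all $\|x_i\|<1$, and the origin is interior to the convex hull $P$ of the inputs. Suppose also that $|a_j|\ne\|v_j\|$ initially for all $j$, as holds almost surely. Then for all large $t$,*
$$\operatorname{rank}K_t\le d+1+\#\{i:x_i\in\partial P\}.$$

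So collapse requires affine dependence among the inputs. The second part concerns a degenerate labelling, but it shows that collapse occurs on open sets of inputs in every dimension.

## 5 Proof Sketch

After a change of time, the direction of each neuron moves up or down the potential $g_p(v)=\sum_ip_iy_i\sigma(v\cdot\tilde x_i)$, according to the sign of $a_j$. Here $p=u/\sum_iu_i$. The new time runs to infinity, so even negligible neurons keep moving.

We first study the set $\Pi$ of KKT multipliers of $\bar\theta$. It need not be a single point. Assumption 1(b) implies that all multipliers give the same potential, except inside *flat* runs, which have a support vector in their span. A run may also be *silent*, meaning that the potential vanishes there. Both events are governed by one affine function, and together they affect at most one interior run.

Next we prove that $\operatorname{dist}(p,\Pi)\to0$. Fact 1 gives this only on average in time, which is insufficient: a brief excursion of $p$ could move the kink of a neuron with tiny $\|v_j\|$ a long way. The alignment theorem of Ji and Telgarsky (2020) requires locally Lipschitz gradients, so we exclude excursions by a relative entropy estimate.

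Finally, we enclose each direction where the potential and its derivative are nonzero in a trapping arc. This shows that every neuron eventually avoids that direction. On an interval without kinks, $\nabla_\theta f$ is affine in $x$, so the kernel has rank at most two there.

## 6 Examples

These examples follow from the theorems. We report no numerical experiments.

**A small sample.** Take 24 equally spaced points in $[0,1]$, with runs of sizes $1,11,11,1$. On every fitting trajectory, at every width, the kernel is singular from some time onward.

**A sample where most eigenvalues vanish.** Take $n=k^2$ equally spaced points in $[0,1]$, with $k$ runs of size $k$. With high probability, a wide network starts with rank $n$. Its rank eventually lies between $\lfloor(\sqrt n-1)/2\rfloor$ and $13\sqrt n$.

## 7 Discussion

**Conclusion.** Under cross-entropy, the two ends of the spectrum can move in opposite directions. The leading eigenvalues diverge while others become exactly zero, and the loss still tends to zero. A general theory of overtraining therefore cannot rest on uniform positive definiteness, even for very wide networks.

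**Limitation and Future Work.** The main theorems concern gradient flow, one hidden layer and scalar inputs. We do not treat deeper or residual networks, and we give no upper bound on the collapse time. Proposition 1 shows that this time tends to infinity with the width. We expect the first and last runs to be true exceptions, since a neuron facing outward there may see no support vector. We do not know whether the interior exception is necessary, and we have not optimized the constant 10.

## Appendix A. Further Notations

Since $\dot h_{ij}=0$ almost everywhere on $\{h_{ij}=0\}$, we have $\frac{d}{dt}\sigma(h_{ij})=\tau_{ij}\dot h_{ij}$ almost everywhere. Hence (2.1) gives $\dot{\mathcal L}=-\|\dot\theta\|^2$. It also gives the familiar conservation law (Du et al., 2018)

$$\|v_j\|^2-a_j^2=\text{constant}. \tag{A.1}$$

Except in Appendix B, we fix a fitting trajectory, and constants may depend on it. Multiplying $\theta$ by $(2/m)^{1/4}$ removes the prefactor of $f$ and changes time and $K_t$ only by constant factors. We make this normalization.

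From the fitting time onward, we use the time $s$ defined by $ds=\sum_iu_i\,dt$, and dots denote $s$-derivatives. With $p=u/\sum_iu_i$, the flow is $\dot\theta=F(\theta,p,\tau)$, where

$$\dot a_j=\sum_ip_iy_i\sigma(h_{ij}),\qquad \dot v_j=a_j\sum_ip_iy_i\tau_{ij}\tilde x_i. \tag{A.2}$$

Put $R=\|\theta\|^2$, $\hat\theta=\theta/\sqrt R$, $Q=\sum_ip_iq_i$ and $V=\|d\hat\theta/ds\|$. Homogeneity and the chain rule give

$$\dot R=4Q,\qquad \frac{d\hat\theta}{ds}=F(\hat\theta,p,\tau)-\frac{2Q}R\hat\theta,\qquad \sum_ip_i\dot q_i=\|\dot\theta\|^2=\frac{4Q^2}R+RV^2. \tag{A.3}$$

As $R\to\infty$ and $\dot R=O(R)$, the time $s$ runs to infinity. Fact 1 says that $\int V\,ds<\infty$.

Let $\gamma=\min_iq_i(\bar\theta)>0$, $\bar f=f(\cdot\,;\bar\theta)/\gamma$ and $S=\{i:y_i\bar f(x_i)=1\}$. The inputs indexed by $S$ are the **support vectors**. We have $p_i\to0$ for $i\notin S$, and so $Q/R\to\gamma$.

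Neuron $j$ is **dominant** if $(\bar a_j,\bar v_j)\ne0$. By (A.1), it then satisfies $|\bar a_j|=\|\bar v_j\|>0$.

A **multiplier** is a probability vector $\pi$, supported on $S$, such that $F(\bar\theta,\pi,\tau)=2\gamma\bar\theta$ for some $\tau$ admissible at $\bar\theta$. For dominant $j$ this gives

$$\sum_i\pi_iy_i\tau_{ij}\tilde x_i=\xi_j:=2\gamma\,\bar v_j/\bar a_j. \tag{A.4}$$

The set $\Pi$ of multipliers is compact and convex, because the conditions are linear in $\pi_i$ and $\pi_i\tau_{ij}$. Since $\partial\sigma$ has closed graph, the following holds.

**(L)** Let $s_k\to\infty$, and let $\tau_k$ be admissible at $\theta(s_k)$. If $F(\hat\theta,p,\tau_k)-2(Q/R)\hat\theta\to0$ along $s_k$, then every limit point of $(p(s_k),\tau_k)$ is a multiplier together with an associated array.

In particular, $\Pi$ is nonempty.

## Appendix B. Positive Definiteness in the Early Phase

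*Proof of Proposition 1.* Let $\Phi_t=\sqrt{2/m}\,(\sigma(h_{ij}))_{i,j}$. Then $K_t\succeq\Phi_t\Phi_t^\top$ and $-\dot{\mathcal L}\ge\lambda_{\min}(\Phi_t\Phi_t^\top)\|u\|^2$.

By the law of large numbers, $\Phi_0\Phi_0^\top$ converges to a matrix $\Sigma$. If $\alpha^\top\Sigma\alpha=0$, then $\sum_i\alpha_i\sigma(w\cdot x_i+b)=0$ for all $w,b$. Choose $w$ so that the numbers $w\cdot x_i$ are distinct. The slope jumps in $b$ then give $\alpha=0$. So $c_0=\lambda_{\min}(\Sigma)/2$ is positive.

The initial loss is bounded in probability, because $\mathbb Ef(x_i;\theta_0)^2=\|\tilde x_i\|^2$. On the event $\mathcal L(\theta_0)\le L$, we have $\|\theta_t-\theta_0\|\le\sqrt{tL}$, and hence $\|\Phi_t-\Phi_0\|\le C\sqrt{tL/m}$. For fixed $t_0$, it follows that $\Phi_t\Phi_t^\top\succeq c_0I$ on $[0,t_0]$, outside a further event of vanishing probability.

While $\mathcal L\ge\ln2$, some $u_i$ is at least $1-2^{-1/n}$. Choosing $t_0\ge T$ with $c_0(1-2^{-1/n})^2t_0>L$ therefore forces $\mathcal L(\theta_{t_0})<\ln2$. Let $m\to\infty$ and then $L\to\infty$. ∎

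## Appendix C. The Structure of the Multipliers

**Lemma 1.** *Assumption 1(b) holds for almost all inputs and for equally spaced inputs.*

*Proof.* The expression in (b) equals

$$y_1+\sum_{i<n}(y_{i+1}-y_i)\,\frac{1_E(i)(x_k-x_i)-1_E(i+1)(x_k-x_{i+1})}{x_{i+1}-x_i}.$$

As a rational function of the inputs, each fraction is either $0$, or $1$, or has a pole along $x_{i+1}=x_i$ that no other term shares. So the expression either has a pole or is an odd integer. In both cases its zero set has measure zero. For equally spaced inputs, every fraction is an integer and the expression is odd. ∎

Through Appendix E.1, we suppose that Assumption 1 holds and $r\ge3$. Otherwise there is no interior run.

### C.1 The Dual Functions

For $\pi\in\Pi$ and $\epsilon=\pm$, define

$$G^\pi_\epsilon(z)=\sum_i\pi_iy_i\,\sigma(\epsilon(x_i-z)),\qquad A^\pi(z)=G^\pi_+(z)-G^\pi_-(z)=\sum_i\pi_iy_i(x_i-z).$$

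A **piece** is a component of $\mathbb R\setminus\{x_i:i\in S\}$. Each $G^\pi_\epsilon$ is affine on each piece.

Let $\psi(z)=2\gamma\sqrt{1+z^2}$, with tangent lines $T_z(z')=2\gamma(1+zz')/\sqrt{1+z^2}$. For distinct $z,z'\in[x_1,x_n]$, Assumption 1(a) gives

$$T_z(z')=\chi\,\psi(z'),\qquad T_{z'}(z)=\chi\,\psi(z),\qquad0<\chi<1, \tag{C.1}$$

where $\chi$ is the cosine of the angle between $\tilde z$ and $\tilde z'$.

A line **touches** $G$ at $z$ if it has the same value there and its slope lies between the one-sided slopes of $G$. We call $z$ **critical** for $G$ if some multiple of $T_z$ touches $G$ at $z$. Equivalently, zero lies between the one-sided derivatives of $G/\psi$ at $z$.

Let $j$ be dominant. By (A.4), the numbers $\bar v_j\cdot\tilde x_i$ are not all negative. If they are all positive, (A.4) determines $A^\pi$. Otherwise, $\bar v_j$ has a kink $z_j\in[x_1,x_n]$, which we call a dominant kink. Define its **side** $\epsilon_j=\operatorname{sign}\bar w_j$, and put $\varsigma_j=\operatorname{sign}\bar a_j$.

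Taking the inner product of (A.4) with $\epsilon_j(1,-z)$ shows that $\varsigma_jT_{z_j}$ touches $G^\pi_{\epsilon_j}$ at $z_j$. If $z_j$ lies in a piece, the two functions agree on that piece. If $z_j=x_i$, then for $z$ near $x_i$,

$$G^\pi_{\epsilon_j}(z)-\varsigma_jT_{z_j}(z)=\pi_iy_i\,[\sigma(h)-\tau_{ij}h],\qquad h=\epsilon_j(x_i-z). \tag{C.2}$$

### C.2 Uniqueness Outside Flat Runs

Call a run **flat** if its span contains a support vector. For linear classifiers, multipliers are generically unique (Soudry et al., 2018). The following weaker statement suffices here.

**Lemma 2.** *The function $A^\pi$ is independent of $\pi\in\Pi$. So are the values $G^\pi_\pm(z)$, unless $z$ lies in the span of a flat run.*

*Proof.* For $\nu\in\mathbb R^n$, put $D_\epsilon(z)=\sum_i\nu_i\sigma(\epsilon(x_i-z))$ and $B=D_+-D_-$. Let $\mathcal V$ consist of the vectors $\nu$ supported on $S$ such that, for every dominant kink $z_j$, the function $D_{\epsilon_j}$ vanishes at $z_j$ and on the piece containing $z_j$, if there is one. For $\pi,\pi'\in\Pi$, the vector $\nu_i=y_i(\pi_i-\pi_i')$ lies in $\mathcal V$. Every element of $\mathcal V$ has two properties.

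**(P1)** *If $i\notin S$, one of $D_\pm$ vanishes on the piece containing $x_i$.* The function $D_-$ vanishes on the leftmost piece, and $D_+$ on the rightmost. On a bounded piece, $|\bar f|$ equals 1 at both ends and exceeds 1 at $x_i$, so the piece contains a dominant kink.

**(P2)** *We have $D_+(x_i)D_-(x_i)=0$ unless $x_i$ lies in the span of a flat run.* This is clear for $i\in\{1,n\}$. It follows from (P1) and continuity if one of $i-1,i,i+1$ lies outside $S$. If all three lie in $S$ and their labels are not all equal, then $\bar f$ is not affine on $[x_{i-1},x_{i+1}]$. A dominant kink then lies at $x_i$ or in an adjacent piece. In the remaining case, $x_i$ is in the span of a flat run.

We claim that $B=0$ for a difference of multipliers. This is immediate if some dominant neuron is positive on all inputs, so assume that none is. Then every $\nu\in\mathcal V$ satisfies

$$\sum_i\nu_iy_i=\sum_i\nu_i\bar f(x_i)=\gamma^{-1}\sum_{j\text{ dominant}}\bar a_j|\bar w_j|\,D_{\epsilon_j}(z_j)=0. \tag{C.3}$$

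Suppose that $B\not\equiv0$.

*Case 1: $B(x_k)=0$ for some $k$.* Then $B(z)=\beta(x_k-z)$ with $\beta=\sum_i\nu_i\ne0$. Let $E=\{i:D_-(x_i)=0\}$. Since $\kappa_i=0$ inside spans, (P2) gives $\kappa_iD_+(x_i)=0$ for $i\notin E$. Substituting $y_l=y_1+\sum_i\kappa_i\sigma(x_l-x_i)$ into (C.3), we obtain

$$0=\beta y_1+\sum_i\kappa_iD_+(x_i)=\beta\Big[y_1+\sum_{i\in E}\kappa_i(x_k-x_i)\Big].$$

This contradicts Assumption 1(b).

*Case 2: $B$ vanishes at no input.* Define $D^*_\pm$ on $[x_1,x_n]$ by linear interpolation of the values $D_\pm(x_i)(x_1-x_i)/B(x_i)$. Then $D^*_+(z)-D^*_-(z)=x_1-z$. Extend both functions to $\mathbb R$, preserving this identity, with $D^*_-=0$ to the left of $x_1$ and $D^*_+=0$ to the right of $x_n$. They are then the functions associated with their common vector $\nu^*$ of slope jumps.

Each $D^*_\epsilon$ vanishes at every input and on every piece where $D_\epsilon$ does. For the unbounded pieces, note that $B\not\equiv0$ allows only $D_-$ to vanish on the leftmost and only $D_+$ on the rightmost. By (P1), $\nu^*$ is supported on $S$. Hence $\nu^*\in\mathcal V$, and Case 1 applies to it with $k=1$, a contradiction.

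Thus $D_+=D_-$. This function vanishes outside $[x_1,x_n]$ and, by (P2), at every input outside the spans of flat runs. It is affine between consecutive inputs, which proves the lemma. ∎

We now write $A$ for $A^\pi$.

### C.3 Flat and Silent Runs

For a run with label $y$, let $I$ be the component of $[x_1,x_n]\setminus\{x_i:y_i\ne y\}$ containing it. Both functions $yG^\pi_\pm$ are convex on $I$. A dominant neuron is **proper** for the run if $z_j\in I$ and $\varsigma_j=-y$. If $y\bar f$ fails to be convex on a closed subinterval of $\bar I$, a proper kink lies in the interior of that subinterval.

**Lemma 3.** *If $j$ is proper, then $yG^\pi_{\epsilon_j}\ge-T_{z_j}$ on $I$, and $z_j$ is the only critical point of $G^\pi_{\epsilon_j}$ in $I$.*

*Proof.* A convex function lies above its touching lines, which gives the inequality. Suppose $cT_z$ touches $yG^\pi_{\epsilon_j}$ at some $z\ne z_j$ in $I$. Comparing the two lines at $z$ and using (C.1) gives $c\ge-\chi$. Comparing them at $z_j$ gives $c\chi\le-1$. These contradict $0<\chi<1$. ∎

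In particular, proper neurons of the same side have the same kink.

**Lemma 4.** *For a flat run, every critical point $z\in I$ of $G^\pi_\epsilon$ with $G^\pi_\epsilon(z)\ne0$ is the kink of a proper neuron of side $\epsilon$. Consequently, every dominant neuron with kink in $I$ is proper. If the run is interior, $A$ takes strictly opposite signs at two of its proper kinks.*

*Proof.* Let $x_i$ be a support vector in the span, and first suppose the run is interior. The function $y\bar f$ equals 1 at $x_i$, is at least 1 at $x_{i\pm1}$, and is at most $-1$ at both ends of $I$. So there is a proper kink to the left of $x_i$ and another to its right. By Lemma 3 they have opposite sides, and the first assertion follows. Call them $z_+$ and $z_-$, according to side. Then

$$yA(z_+)\le-\psi(z_+)+T_{z_-}(z_+)<0,\qquad yA(z_-)\ge-T_{z_+}(z_-)+\psi(z_-)>0.$$

For the first run, the same argument gives a proper kink to the right of $x_i$. Its side is $+$, because $yG^\pi_-\ge0$ on $I$. Lemma 3 therefore handles $G^\pi_+$.

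On $I$, the function $yG^\pi_-/\psi$ is a nonnegative combination of the functions $\sigma(z-x_l)/\sqrt{1+z^2}$. For $z>x_l$, these have derivative $(1+zx_l)(1+z^2)^{-3/2}>0$. So $G^\pi_-$ has no critical point in $I$ where it is nonzero. The last run is symmetric.

Finally, a dominant kink $z_j\in I$ is critical, with value $\varsigma_j\psi(z_j)\ne0$. By the first assertion this value is $-y\psi(z_j)$, so $j$ is proper. ∎

Consider an interior run that is not flat and has nonempty span. On its span, $G_+$ and $G_-$ are affine and independent of $\pi$. Call the run **silent** if one of them vanishes identically there, and **regular** otherwise.

**Lemma 5.** *At most one interior run is flat or silent.*

*Proof.* Suppose two interior runs are flat. By Lemma 4, the unique zero of $A$ lies strictly between two proper kinks of each. Their intervals $I$ therefore overlap, so their labels are opposite. Moreover, a proper kink of one run lies in the interval $I$ of the other. It is not proper for the latter, contradicting Lemma 4.

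Now let a run with span $(x_k,x_l)$ be silent, with $G_\epsilon=0$ there. By Lemma 3, all its proper neurons have side $-\epsilon$ and a common kink $z$. At least one exists, since $y\bar f$ is not convex on $\bar I$. Thus $y\bar f$ is convex on each side of $z$ in $\bar I$ and has a strictly concave corner at $z$.

If $z\le x_k$, convexity and $y\bar f(x_l)\ge1>y\bar f(x_{l+1})$ give $y\bar f(x_k)>1$, so $k\notin S$. Similarly, $z\ge x_l$ implies $l\notin S$. In all cases, $z$ lies in the piece containing the span. Hence $G_{-\epsilon}=-yT_z$ on the span, and $A=\pm T_z$.

It follows that $A$ has no zero in $[x_1,x_n]$, so no interior run is flat. Also, $A$ determines $z$, and the corner of $\bar f$ at $z$ determines $y$. These determine the run, so no other run is silent. ∎

## Appendix D. The Dynamic of the Normalized Residual

**Lemma 6.** $\operatorname{dist}(p(s),\Pi)\to0$ as $s\to\infty$.

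*Proof.* Suppose that $\operatorname{dist}(p(s_k),\Pi)\ge2\delta>0$ along a sequence $s_k\to\infty$.

**Step 1: the ends of an excursion.** Put

$$\omega_k=\sup_{s\ge s_k-1}\big(\|\hat\theta-\bar\theta\|+R^{-1/2}\big)+\int_{s_k-1}^\infty V\,ds\longrightarrow0.$$

Consider the closure of the set of times at which (A.2) holds and $V\le\sqrt{\omega_k}$. For large $k$, it meets both $[s_k-1,s_k]$ and $[s_k,s_k+1]$. Let $s_k^-\le s_k\le s_k^+$ be its nearest points on each side. Then $V>\sqrt{\omega_k}$ almost everywhere on $W_k=[s_k^-,s_k^+]$. On $W_k$, the function $R$ is within constant factors of $R_k=R(s_k)$.

By closedness, there are admissible arrays at $s_k^\pm$ for which the expression in (L) has norm at most $\sqrt{\omega_k}$. Pass to a subsequence on which these arrays converge to $\tau^\pm$, the vectors $p(s_k^\pm)$ converge to $\pi^\pm\in\Pi$, and the sign of each $h_{ij}(s_k^\pm)$ is independent of $k$. Then

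$$\sigma(h_{ij})=\tau^\pm_{ij}h_{ij}\quad\text{at time }s_k^\pm. \tag{D.1}$$

**Step 2: the margin with frozen weights.** Let $\Psi(\theta)=\sum_i\pi_i^-q_i(\theta)$. We claim that

$$\Psi(\hat\theta(s_k^+))-\Psi(\hat\theta(s_k^-))\le C\omega_k\int_{W_k}V\,ds. \tag{D.2}$$

For dominant $j$, define $E_j=0$ unless $z_j$ is an input $x_i$, in which case put

$$E_j(\theta)=a_jy_i\pi_i^-[\sigma(h_{ij})-\tau^-_{ij}h_{ij}].$$

By (A.4), near $\bar\theta$ this neuron contributes $a_j\,\xi_j\cdot v_j-\gamma(a_j^2+\|v_j\|^2)+E_j$ to $\Psi-\gamma\|\theta\|^2$. The quadratic part has zero gradient at $\bar\theta$. A non-dominant neuron contributes a locally Lipschitz, 2-homogeneous function evaluated near zero. Therefore $\Psi-\gamma\|\theta\|^2-\sum_jE_j$ is $C\omega_k$-Lipschitz on the ball of radius $\omega_k$ about $\bar\theta$.

By (D.1), every $E_j$ vanishes at $s_k^-$. It remains to show that $E_j\le0$ at $s_k^+$. If $\bar a_jy_i<0$, this holds because the bracket is nonnegative.

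If $\bar a_jy_i>0$, then $j$ is not proper for the run containing $x_i$, so that run is not flat by Lemma 4. Lemma 2 and (C.2) show that the two functions $h\mapsto\pi_i^\pm[\sigma(h)-\tau^\pm_{ij}h]$ coincide. Then (D.1) gives $E_j=0$ at $s_k^+$. This proves (D.2).

**Step 3: excursions have little energy.** Let $M=-\ln\sum_iu_i$. Since $q_i\ge cR$ at late times,

$$q_i=M-\ln p_i+O(e^{-cR}),\qquad Q=M+O(1). \tag{D.3}$$

We use a variant of the smoothed margin of Lyu and Li (2020):

$$\mu=\frac{M-\sum_i\pi_i^-\ln\pi_i^-}{R}=\Psi(\hat\theta)-\frac{\mathrm{KL}(\pi^-\|p)}R+O(e^{-cR}).$$

The relative entropy is nonnegative, and it tends to zero at $s_k^-$ because $p(s_k^-)\to\pi^-$. So (D.2) gives

$$\mu(s_k^+)-\mu(s_k^-)\le C\omega_k\int_{W_k}V\,ds+o(1/R_k).$$

On the other hand, $\dot M=\sum_ip_i(1-u_i)\dot q_i$ and $\dot q_i=O(R)$. By (A.3) and (D.3),

$$\dot\mu=V^2+\frac{4Q\,(Q-R\mu)}{R^2}+O(e^{-cR})=V^2+O(1/R).$$

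Almost everywhere on $W_k$, we have $1/R\le\omega_k^2\le\omega_kV^2$ and $\omega_kV\le\sqrt{\omega_k}\,V^2$. Absorbing these two terms yields

$$\int_{W_k}RV^2\,ds\longrightarrow0. \tag{D.4}$$

**Step 4: excursions need energy.** Writing $q_i=R\,q_i(\hat\theta)$ gives $\dot q_i=(\dot R/R)q_i+O(RV)$. Hence

$$\dot p_i=p_i\big(\dot M-(1-u_i)\dot q_i\big)=-(\dot R/R)\,p_i(q_i-Q)+O(1+RV).$$

By (D.3) and the boundedness of $p_i\ln p_i$, we get $\|\dot p\|\le C(1+RV)$.

By (L), there is $c_\delta>0$ such that $V\ge c_\delta$ at almost every late time with $\operatorname{dist}(p,\Pi)\ge\delta$. At those times, $\|\dot p\|\le C_\delta RV^2$. The distance rises from below $\delta$ to at least $2\delta$ on $[s_k^-,s_k]$, so

$$\delta\le C_\delta\int_{W_k}RV^2\,ds.$$

This contradicts (D.4). ∎

## Appendix E. Collapse of the Empirical NTK in Finite Time

### E.1 The Dynamic of a Single Neuron

Take any neuron, dominant or not, and drop its index. When $v\ne0$, write $v=\rho(\cos\phi,\sin\phi)$. Define

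$$g_p(\phi)=\sum_ip_iy_i\,\sigma\big((\cos\phi,\sin\phi)\cdot\tilde x_i\big).$$

Then (A.2) becomes

$$\dot a=\rho\,g_p(\phi),\qquad\dot\rho=a\,g_p(\phi),\qquad\dot\phi=(a/\rho)\,\zeta, \tag{E.1}$$

where $\zeta$ lies between the one-sided derivatives of $g_p$ at $\phi$. In the direction of $\epsilon(1,-z)$, we have $g_\pi=G^\pi_\epsilon(z)/\sqrt{1+z^2}$. Call an angle **smooth** if its direction is orthogonal to no $\tilde x_i$.

We need the following observation.

**(S)** *If $\phi$ is smooth and $g_\pi(\phi)\ne0$ for all $\pi\in\Pi$, then the sign of $g_\pi'(\phi)$ is independent of $\pi$.*

Outside the spans of flat runs, this is Lemma 2. Inside such a span, Lemma 4 shows that $g'_\pi(\phi)=0$ exactly when $\phi$ is the direction of a proper neuron. So $\pi\mapsto g'_\pi(\phi)$ vanishes everywhere or nowhere on the connected set $\Pi$, which proves (S).

**Lemma 7.** *Let $\phi_0$ be a direction whose kink lies in the span of a regular run, and suppose $g_\pi(\phi_0)\,g'_\pi(\phi_0)\ne0$. Then $\phi_0$ has a neighbourhood that, after a finite time, contains the direction of no nonzero $v_j$.*

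*Proof.* The equations (E.1) are invariant under $(a,g)\mapsto(-a,-g)$ and under reflection of the angle. So we may assume that $g_\pi>0$ and $g'_\pi>0$ on $U=[\phi_0-\eta,\phi_0+\eta]$, where $g_\pi$ is differentiable and independent of $\pi$.

*A trapping arc.* Let $\phi^*\ge\phi_0+\eta$ be the largest angle such that every $g_\pi$ is nondecreasing on $[\phi_0,\phi^*]$. It is less than a full turn from $\phi_0$, since $g_\pi$ vanishes in the direction $(0,-1)$. By equicontinuity, all $g_\pi$ remain positive slightly beyond $\phi^*$.

By maximality, there is a smooth $\phi_1>\phi^*$, arbitrarily close to $\phi^*$, with $g_\pi'(\phi_1)<0$ for some $\pi$. By (S), this holds for all $\pi$. Put $\Gamma=[\phi_0-\eta,\phi_1]$. Compactness of $\Pi$ and Lemma 6 give $c>0$ and $s_*$ such that, for all $s\ge s_*$,

$$g_{p(s)}\ge c\ \text{ on }\Gamma,\qquad\zeta\ge c\ \text{ on }U,\qquad\zeta\le-c\ \text{ near }\phi_1. \tag{E.2}$$

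It suffices to treat a neuron whose direction is in the interior of $\Gamma$ at arbitrarily late times.

*Case 1: $a\ge0$ at one such time after $s_*$.* While the direction stays in $\Gamma$, both $a$ and $\rho$ are nondecreasing, and the angular velocity points inward near both ends. So the direction stays in $\Gamma$ forever. By (E.1), $a+\rho\to\infty$, and (A.1) gives $a/\rho\to1$. Eventually $\dot\phi\ge c/2$ on $U$. The direction therefore leaves the interior of $U$ to the right and cannot return.

*Case 2: $a<0$ at all such times after $s_*$.* Reversing time and replacing $a$ by $-a$ preserves (E.1) and (E.2). Apply the trapping argument backward from arbitrarily late times. It shows that $v\ne0$, $\phi\in\Gamma$ and $a<0$ throughout $[s_*,\infty)$.

Then $\frac d{ds}(\rho+|a|)\le-c(\rho+|a|)$, so $\rho$ and $a$ tend to zero. The constant in (A.1) must be zero, and hence $a/\rho=-1$. Now $\dot\phi\le-c$ on $U$, so a visit to $U$ would force the direction out of $\Gamma$ through its left end. Thus it never visits $U$ after $s_*$.

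There are finitely many neurons, so the interior of $U$ has the required property. ∎

### E.2 Proofs of the Main Results

*Proof of Theorem 1.* Runs with empty span need no argument. By Lemma 5, all other interior runs are regular, with at most one exception.

On the span of a regular run, write $G_\epsilon(z)=\alpha z+\beta$ with $(\alpha,\beta)\ne0$. This function vanishes when $\tilde z$ is orthogonal to $(\alpha,\beta)$, and $z$ is critical when $\tilde z$ is parallel to $(\alpha,\beta)$. By (C.1), two distinct points of the span give vectors that are neither parallel nor orthogonal. So for each $\epsilon$, at most one point of the span is a zero or a critical point.

Let $Z$ consist of these at most two points. Lemma 7 applies to both directions associated with each point of $J$. Compactness of $J$ completes the proof. ∎

*Proof of Theorem 2.* In a regular run, set aside its two end samples and any inputs in $Z$. The remaining inputs lie in at most three compact intervals within the span that avoid $Z$. By Theorem 1, these intervals eventually contain no kink. On each of them, every $v_j\cdot\tilde x$ has constant sign or is identically zero, so $x\mapsto\nabla_\theta f(x;\theta_t)$ is affine.

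The gradients at the samples of the run therefore span a space of dimension at most $4+3\cdot2=10$. A one-sample run contributes at most 1. The two outer runs and the exceptional run contribute at most $N$ each. This proves the first part.

For the second part, choose one input from each run, say $x_{(1)}<\dots<x_{(r)}$. For each $k\le\lfloor(r-1)/2\rfloor$, the function $\bar f$ alternates in sign on the triple $x_{(2k-1)},x_{(2k)},x_{(2k+1)}$. So some dominant neuron $j_k$ has its kink in $(x_{(2k-1)},x_{(2k+1)})$.

These intervals are disjoint. Hence the second divided difference of $\sigma(\bar v_{j_l}\cdot\tilde x)$ on the $k$th triple is nonzero exactly when $l=k$. The matrix $\bar\Phi=(\sigma(\bar v_j\cdot\tilde x_i))_{i,j}$ thus has rank at least $\lfloor(r-1)/2\rfloor$.

By (3.1), $K_t/R$ is bounded and dominates a matrix that converges to $\bar\Phi\bar\Phi^\top$. Since $R=\Theta(\log t)$, the claim follows. ∎

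*Proof of Corollary 1.* Work on the event of Proposition 1. One of the two long runs is regular. After setting aside at most four of its samples, at least seven remain, so three of them lie in one of the intervals above. Their affine dependence gives a unit vector $\alpha$ with three nonzero entries such that $K_t\alpha=0$ for all large $t$. For any $c$,

$$\lambda_0\le\alpha^\top(K_{\rm NT}-cK_t)\alpha\le3\max_{i,k}\big|cK_t(x_i,x_k)-K_{\rm NT}(x_i,x_k)\big|.\qquad∎$$

## Appendix F. General Input Dimension

*Proof of Proposition 2.*

**Part 1.** The Gram matrix of the vectors $\tilde x_i$ is at least $cI$ for some $c>0$. So the second term of (3.1) dominates $c\operatorname{diag}\big(\sum_ja_j^2\sigma'(h_{ij})\big)$. By Cauchy–Schwarz,

$$q_i^2\le R\,\|\tilde x_i\|^2\sum_ja_j^2\sigma'(h_{ij}).$$

Hence $\lambda_{\min}(K_t)\ge c'\min_iq_i^2/R$. From the fitting time onward, this bound is positive and continuous, and it is $\Theta(\log t)$ by Fact 1. Also $\|K_t\|=O(R)$. Proposition 1 covers the earlier times.

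**Part 2.** Take $y_i=1$. All products $\tilde x_i\cdot\tilde x_k$ are at least some $c>0$, and (A.2) gives

$$\dot a_j=\sum_kp_k\sigma(h_{kj})\ge0,\qquad\dot h_{ij}=a_j\sum_kp_k\tau_{kj}\,\tilde x_k\cdot\tilde x_i. \tag{F.1}$$

So the sign of each $a_j$ is eventually constant. Each $h_{ij}$ is then monotone, and its sign is eventually constant too. Call neuron $j$ **full** if eventually $a_j>0$ and all $h_{ij}>0$.

Every other neuron is bounded. If $a_j\le0$ forever, this follows from (F.1) and (A.1). If $a_j>0$ eventually and some $h_{ij}$ stays nonpositive, it follows from $\|\dot v_j\|\le C\dot h_{ij}$ and (A.1). Thus all dominant neurons are full, and $q_i=w(s)\cdot x_i+b(s)+O(1)$ for some $w(s)$ and $b(s)$.

Fix $\delta>0$. By (A.3) and the integrability of $V$, every dominant $j$ satisfies $\|\sum_ip_i\tilde x_i-\xi_j\|\le\delta$ outside a set of times of finite measure. So all $\xi_j$ equal one vector $\xi\in\operatorname{conv}\{\tilde x_i:i\in S\}$, and $\bar f(x_i)$ is a fixed positive multiple of $\xi\cdot\tilde x_i$. This gives $\xi\cdot\tilde x_i\ge\|\xi\|^2$ for all $i$. Hence $\xi$ is the point of least norm in $\operatorname{conv}\{\tilde x_i\}$, namely $(0,1)$.

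The weights $p_i$ are within constant factors of $e^{-w\cdot x_i}/\sum_ke^{-w\cdot x_k}$. Since the origin is interior to $P$, outside a set of times of finite measure we have

$$-\delta\|w\|\le\sum_ip_i\,w\cdot x_i\le\min_iw\cdot x_i+C\le-c'\|w\|+C.$$

For $\delta<c'$, this bounds $w$, and hence bounds all $p_i$ from below at those times. Therefore $\int p_i\,ds=\infty$ for every $i$.

Now suppose neuron $j$ is eventually positive at an input $x_k$ interior to $P$. If $a_j>0$ eventually, (F.1) sends every $h_{ij}$ to infinity, so the neuron is full.

Otherwise $a_j\le0$ forever. The first equation in (F.1), with monotonicity, gives $\sigma(h_{ij})\to0$ for all $i$. The second gives $\dot h_{kj}\le-c|a_j|p_k$, so $a_j\to0$. Every limit point of $v_j$ defines an affine function that is nonpositive on $P$ and zero at an interior point. Hence $v_j\to0$, contradicting (A.1) and the initial condition.

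So each neuron is eventually active on all inputs interior to $P$ or on none of them. The gradients at these inputs are affine in $x$ and span at most $d+1$ dimensions. Each remaining input adds at most one. ∎
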